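# Gradient Descent & the Nearest Interpolating Shallow Network without Early Stopping or Eigenvalue Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of a shallow network trained by Gradient Descent (GD) is known to be controlled by the interpolating network nearest to the initialisation. Existing guarantees of this kind need a width that grows with the number of steps, or with the inverse of the smallest eigenvalue of the Neural Tangent Kernel (NTK). We ask whether the sample size $n$ alone can determine the width. For tanh networks with Gaussian initialisation, we show that it can, and that the threshold is $e^{\Theta(n)}$.

At width $C^n$, for arbitrarily ill-conditioned inputs in any dimension, GD finds the nearest interpolant up to a small relative error, provided that this interpolant is within distance $\sqrt n$. The resulting risk bound holds at all times. At width $e^{n/2}$ both conclusions fail. On noiseless labels in $[-1,1]$, produced by changing a single initial weight by at most one, GD can converge to an interpolant that is wrong by $e^{c\sqrt n}$ on a third of the input distribution.

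## 1 Introduction

Consider regression from a sample $S=((x_i,y_i))_{i=1}^n$. The inputs are drawn independently from a distribution $P_X$ on the unit ball of $\mathbb R^d$, and the labels $y_i=f^\star(x_i)$ carry no noise. The predictor is a *shallow neural network*

$$f_W(x)=\sum_{k=1}^m u_k\,\phi(\langle w_k,x\rangle),\qquad W=(w_1,\dots,w_m)\in\mathbb R^{dm},$$

with fixed output weights $u_k\in\{\pm1/\sqrt m\}$. Its *risk* and *empirical risk* are

$$\mathcal L(W)=\frac12\int(f_W-f^\star)^2\,dP_X,\qquad \mathcal L_S(W)=\frac1{2n}\sum_{i=1}^n(f_W(x_i)-y_i)^2,$$

and GD produces the iterates $W_{t+1}=W_t-\eta\nabla\mathcal L_S(W_t)$. We study the *nearest interpolant*

$$\hat W\in\operatorname{argmin}\{\|W-W_0\|:\mathcal L_S(W)=0\},\qquad D=\|\hat W-W_0\|.$$

Richards and Kuzborskij (2021) showed that this object governs early-stopped GD. For any initialisation, and with no condition on the kernel, their oracle inequality gives

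$$\mathbf E[\mathcal L(W_T)]\lesssim\Big(1+\frac{\eta T}{n}\Big)^2\frac{\mathbf E[D^2]}{\eta T}\qquad\text{when } m\gtrsim(\eta T)^5. \tag{1}$$

Lei, Jin and Ying (2022) reduced the width to $(\eta T)^3$ for $\eta T\lesssim n$. Neither result lets a fixed network train to convergence, and Richards and Kuzborskij note this limitation for noiseless problems.

The NTK literature does allow $T\to\infty$, but it needs $m\ge\mathrm{poly}(n,1/\lambda_{\min}(K))$, where $K$ is the NTK matrix (Du et al., 2019; Arora et al., 2019). The closest statement about $\hat W$ is due to Oymak and Soltanolkotabi (2019). If the singular values of the Jacobian lie in $[\sigma_{\min},\sigma_{\max}]$ on a suitable ball, then

$$\sup_T\|W_T-W_0\|\le 4\,\frac{\sigma_{\max}}{\sigma_{\min}}\,D. \tag{2}$$

Both the required width and the ratio in (2) diverge as two inputs approach each other.

Linear least squares needs neither restriction, since there GD converges to the nearest interpolant for every design. This suggests the question of this paper: *is there a width, depending only on the sample size, beyond which a shallow network does the same?*

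## 2 Our Contributions

We show that such a width exists and that it is **exponential in the sample size**.

### 2.1 Convergence to the Nearest Interpolant

Let $\phi=\tanh$ and let $W_0$ be standard Gaussian. Theorem 1 shows that if $m\ge C^n/\varepsilon^8$, then with high probability all labels with $D\le\sqrt n$ satisfy

$$\sup_T\|W_T-W_0\|\le(1+\varepsilon)D,\qquad\|W_\infty-\hat W\|\le\varepsilon D.$$

The condition number in (2) has disappeared, and it does not reappear in the width. The inputs may be repeated or clustered at any number of scales. The same theorem gives global convergence under the label complexity of Arora et al. (2019), without their eigenvalue assumption (Corollary 1).

### 2.2 Risk Bound without Early Stopping

Suppose the labels come from a teacher network within distance $R\le\sqrt n$ of $W_0$. Corollary 2 shows that, up to logarithmic factors,

$$\mathcal L(W_T)\lesssim R^2\Big(\frac1{\eta T}+\frac1n\Big)\qquad\text{for all }T\le\infty,\text{ when }m\ge C^n. \tag{3}$$

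Unlike in (1), neither the bound nor the width deteriorates with $T$.

### 2.3 Overfitting without Label Noise

Theorem 2 shows that (3) fails at every width between $n^{120}$ and $e^{n/2}$, already for $R=1$. GD still reaches zero training error. However, it ends far from $W_0$, and its predictions are badly wrong on a constant fraction of fresh inputs.

To state the threshold, let $m^\star(n)$ be the least integer such that the following holds for every $m\ge m^\star(n)$, every $d$ and every $n$ inputs: with probability at least $3/4$, for all labels with $D\le1$, GD converges to an interpolant within $2D$ of $W_0$. The two theorems give, for large $n$,

$$e^{n/2}\le m^\star(n)\le C^n.$$

The choice of initialisation matters here, although it plays no role in (1). From $W_0=0$, no width suffices (Proposition 1).

### 2.4 Future Directions and Limitations

We determine $\ln m^\star(n)$ only up to a constant factor, and we have not optimised the polynomial exponents. The upper bound uses the poles of tanh. It transfers to the logistic sigmoid, but we do not know whether it holds for general analytic activations.

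The lower bound is a worst-case statement. Its input distribution depends on $n$ and $m$, its teacher depends on $W_0$ (as $\hat W$ does), and we do not estimate how long the overfitting takes.

## Notation

Norms are Euclidean for vectors and operator norms for matrices. The letter $C$ denotes universal constants that may change between occurrences.

Write $F(W)=(f_W(x_i))_{i\le n}$, let $J(W)$ be its Jacobian, and set $J_0=J(W_0)$. The NTK matrix is $K=\mathbf E_{W_0}[J_0J_0^\top]$. The linearised counterpart of $D$ is

$$D_{\rm lin}=\min\{\|\Delta\|:F(W_0)+J_0\Delta=y\}.$$

Minima over empty sets are infinite. We write $\Pi$ for the orthogonal projection onto the span of the inputs.

## 3 Main Results and Proof Sketch

### 3.1 Main Results

The following assumption is in force everywhere except in Proposition 1.

**Assumption 1.** *The activation is $\phi=\tanh$, the inputs satisfy $\|x_i\|\le1$, and $\eta\in(0,1]$. The entries of $W_0$ are independent standard Gaussians, independent of the inputs.*

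The main tool is an inequality whose constant does not depend on the positions of the inputs.

**Lemma 1 (Separation-free norm comparison).** *Let $h(w)=\sum_{i=1}^nc_i\phi'(\langle w,x_i\rangle)$ with $c\in\mathbb R^n$, and let $g\sim\mathcal N(0,I_d)$. Then, for all $w$,*

$$h(w)^2+\|\nabla h(w)\|^2\le\Lambda(\|\Pi w\|)\,\mathbf E[h(g)^2],\qquad\Lambda(r)=C^n(1+r^2/n)^{4n}.$$

*Proof.* See Appendix A.

The second tool turns a relative bound on the Jacobian into control of the whole trajectory.

**Lemma 2 (GD without a condition number).** *Let $\mathcal L_S(W)=\frac12\langle z(W),Hz(W)\rangle$, where $z$ is a $C^1$ map into $\mathbb R^p$, $p\le n$, and $0\prec\eta H\preceq I$. Let $z_0=z(W_0)$, $UU^\top=I$ and $\theta\in(0,1]$. Suppose that $\|\nabla z(W)-U\|\le\theta/(8\sqrt n)$ on*

$$\Omega=\{W_0+U^\top a+e:\ \|a\|\le\|z_0\|,\ \|e\|\le\theta\|z_0\|\}.$$

*Then GD stays in $\Omega$ and converges to a zero $W_\infty$ of $z$. Moreover,*

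$$\|W_\infty-W_0+U^\top z_0\|\le\theta\|z_0\|,\qquad\mathcal L_S(W_T)\le\frac{(1+\theta)^2\|z_0\|^2}{2\eta T}.$$

*Proof.* See Appendix B.

**Theorem 1 (Exponential width suffices).** *Fix any inputs, any $R>0$, and $\varepsilon,\delta\in(0,1)$. Suppose that*

$$m\ge\frac{C^n(1+R^2/n)^{10n}}{\varepsilon^8\delta}. \tag{4}$$

*With probability at least $1-\delta$, the following holds for all labels with $\min(D,D_{\rm lin})\le R$. GD converges to an interpolant $W_\infty$, and for all $T\ge1$,*

$$\|W_T-W_0\|\le(1+\varepsilon)D,\qquad\mathcal L_S(W_T)\le\frac{D^2}{\eta T},$$

$$\|W_\infty-\hat W\|\le\varepsilon D,\qquad|D-D_{\rm lin}|\le\varepsilon D.$$

*Proof.* See Appendix C.

The theorem also holds for the logistic sigmoid. That network equals $\frac12\sum_ku_k+\frac12f_W(x/2)$, so its iterates are those of a tanh network with halved inputs, affinely transformed labels and step size $\eta/4$.

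**Corollary 1 (Global convergence).** *Fix the inputs and labels $y\in\operatorname{range}K$ with $y^\top K^\dagger y\le B^2$. Suppose that $m\ge(C(1+B^2/n)/\delta)^{11n}$. With probability at least $1-2\delta$, GD converges to an interpolant and $\mathcal L_S(W_T)\le16(B^2+n/\delta)/(\eta T)$ for all $T\ge 1$.*

**Corollary 2 (Risk at all times).** *Let $n\ge2$ and $f^\star=f_{W^\star}$, where $W^\star$ is a function of $W_0$ with $\|W^\star-W_0\|\le R\le\sqrt n$. Suppose that $m\ge C^n/\delta$. With probability at least $1-2\delta$, for all $1\le T\le\infty$,*

$$\mathcal L(W_T)\le CR^2\Big(\frac1{\eta T}+\frac{\ln^3n+\ln(1/\delta)}n\Big).$$

*Proof.* Both corollaries are proved in Appendix E.

**Theorem 2 (Exponential width is necessary).** *Fix $\delta\in(0,1)$ and let $n\ge n_0(\delta)$. Suppose that*

$$n\le N\le e^{\sqrt n/200},\qquad N^{120}\le m\le e^{n/2},\qquad d=n^3+1.$$

*There exist an input distribution $P_X$, not depending on $W_0$, and a teacher $W^\star$, obtained by changing one entry of $W_0$ by at most $1$, with the following property. Set $f^\star=f_{W^\star}$. With probability at least $1-\delta$, we have $|f^\star|\le1$ on the support of $P_X$, GD converges to an interpolant $W_\infty$, and*

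$$\|W_\infty-W_0\|\ge N,\qquad P_X\big(|f_{W_\infty}-f^\star|\ge N\big)\ge\tfrac13.$$

*Proof.* See Appendix D.

In this example $D\le1$ and $\mathcal L(W_0)\le1/(2m)$, yet $\mathcal L(W_\infty)\ge N^2/6$. Clipping the predictions to $[-2,2]$ still leaves a constant risk.

**Proposition 1 (Zero initialisation).** *Let $\phi=\tanh$, $W_0=0$, $d=2$, $\eta\le1/3$ and $m\ge n\ge10$. There exist $P_X$ and a teacher with $\|W^\star\|=1$ such that, with probability at least $1/4$, GD converges to an interpolant with $\mathcal L(W_\infty)\ge m/(4n)$.*

*Proof.* See Appendix E.

### 3.2 Proof Sketch of Theorems 1 and 2

**A relative bound on the Jacobian.** The usual argument compares $\|J(W)-J_0\|$ with the smallest singular value of $J_0$. We instead compare $\|(J(W)-J_0)^\top c\|$ with $\|J_0^\top c\|$, separately for each $c$. By Lemma 1, whenever cancellation makes the second quantity small, it makes the first small too.

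To prove Lemma 1, we write $h$ as a sum of dilates of one rational function of degree $4n$. The first dilate outweighs all the others together, so polynomial inequalities transfer to $h$.

**Controlling the trajectory.** After whitening, the residual loses $\ell_1$ norm, in the eigenbasis of $H$, at a rate comparable to the speed of GD. This bounds the path length, and hence the accumulated nonlinear error, whatever the spectrum.

**The hard distribution.** Half of the inputs nearly collide along a curve, so fitting them amounts to matching about $n/2$ Taylor coefficients of the teacher. When $\ln m\le n/2$, the highest coefficient is governed by the neurons with the largest first weight. Moving one such weight outwards changes that coefficient far more than linearisation predicts.

The curve also has many weak coordinates. GD matches the coefficient through these, moving every neuron slightly and travelling a long way in total. The other half of the distribution detects this movement.

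## 4 Additional Related Literature

**Finite horizons.** Chizat, Oyallon and Bach (2019) justify linearisation over a bounded horizon, or for all times under a conditioning assumption. Boix-Adserà and Littwin (2023) find the sharp horizon for general smooth models. Nguyen and Mücke (2023) obtain optimal kernel rates with early stopping.

In the mean-field scaling, Glasgow and Bruna (2026) prove time-uniform approximation under fast loss decay. Wang and Yang (2027) show that slow decay can force a width exponential in a power of the inverse accuracy. Their result concerns training predictions on fixed data from specially chosen initial laws, while ours concerns worst-case inputs and Gaussian initialisation.

**Implicit bias.** For a single monotone neuron, Vardi and Shamir (2021) show that gradient flow, if it converges to an interpolant, ends within twice the distance of the nearest one.

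**Techniques.** Lemma 1 is in the spirit of the Turán–Nazarov inequality for exponential sums, whose constant does not depend on the separation of the frequencies (Nazarov, 1993). Relative conditions on the Jacobian appear in nonlinear inverse problems (Deuflhard, Engl and Scherzer, 1998). The potential in Lemma 2 adapts the coordinatewise path-length bound for quadratics of Gupta, Balakrishnan and Ramdas (2021). The passage from colliding inputs to Taylor coefficients is related to the flat limit of kernel interpolation (Driscoll and Fornberg, 2002).

## A Separation-Free Norm Comparison (Proof of Lemma 1)

We use three classical facts.

- **Bernstein's growth inequality.** A polynomial $P$ of degree at most $l$ satisfies $|P(t)|\le(1+2|t|)^l\max_{[-1,1]}|P|$ for all $t\in\mathbb C$.
- **The two-constants theorem.** Let $I=[\frac14,\frac12]$. There is a universal $\nu\in(0,1)$ such that every $\psi$ holomorphic near the closed unit disc satisfies $|\psi(0)|\le(\max_I|\psi|)^\nu(\max_{|t|\le1}|\psi|)^{1-\nu}$.
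- **Šidák's inequality (1967).** Centred jointly Gaussian variables satisfy $\mathbf P(\max_i|X_i|\le1)\ge\prod_i\mathbf P(|X_i|\le1)$.

Since $h$ depends only on $\Pi w$, we may assume $1\le d\le n$.

**Reduction to a rational function.** Put $a=\pi/2$. Sums over $k$ in this section run over odd positive integers. Differentiating

$$\tanh s=\sum_k\frac{2s}{s^2+k^2a^2} \tag{5}$$

gives $\phi'(s)=\sum_kk^{-2}\chi(s/k)$ for $|\operatorname{Im}s|<a$, where $\chi(s)=2(a^2-s^2)/(a^2+s^2)^2$. Hence

$$h(w)=\sum_kk^{-2}q(w/k),\qquad q(w)=\sum_ic_i\chi(\langle w,x_i\rangle)=\frac{P(w)}{Q(w)},$$

with $Q(w)=\prod_i(a^2+\langle w,x_i\rangle^2)^2$ and $\deg P\le4n$.

Let $M(r)=\max_{\|w\|\le r}|q(w)|$. If $M(\sqrt n)=0$ then $h\equiv0$, so we normalise to $M(\sqrt n)=1$. At a point $\tilde w$ attaining this maximum,

$$|h(\tilde w)|\ge1-\sum_{k\ge3}k^{-2}=2-\frac{\pi^2}8>\frac34. \tag{6}$$

**Growth along rays.** For real $t$, the function $Q(tw)$ is nondecreasing in $|t|$. So if $\|w\|\le\sqrt n$, then $|P(tw)|\le Q(w)$ on $[-1,1]$. For $\lambda\ge1$, Bernstein's inequality gives $|P(\lambda w)|\le(3\lambda)^{4n}Q(w)\le(3\lambda)^{4n}Q(\lambda w)$. Therefore

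$$M(\lambda\sqrt n)\le(3\lambda)^{4n}. \tag{7}$$

**Complex extension.** Let $\Xi=\{\xi:\|\xi\|\le3\sqrt n,\ \max_i|\langle\xi,x_i\rangle|\le1\}$. Fix $w\in\mathbb R^d$ and $\xi\in\Xi$.

Each of the $4n$ linear factors $\langle w,x_i\rangle\pm \mathrm ia$ of $Q$ has modulus at least $\pi/2$. It changes by at most $1$ when $w$ is replaced by $w+t\xi$ with complex $|t|\le1$. Thus

$$C^{-n}\le|Q(w+t\xi)|/Q(w)\le C^n.$$

For real $t\in[-1,1]$ it follows that $|P(w+t\xi)|\le C^nQ(w)M(\|w\|+3\sqrt n)$. Bernstein's inequality extends this to the unit disc, and so $|q(w+t\xi)|\le C^nM(\|w\|+3\sqrt n)$ there. Apply this to each pair $(w/k,\xi/k)$, sum over $k$, and use (7):

$$\max_{|t|\le1}|h(w+t\xi)|\le C^n(1+\|w\|^2/n)^{2n}. \tag{8}$$

All unit vectors belong to $\Xi$. By Cauchy's estimate, the right side of (8) bounds both $|h(w)|$ and $\|\nabla h(w)\|$. It remains to prove that $\mathbf E[h(g)^2]\ge C^{-n}$.

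**Lower bound on the Gaussian norm.** For $\xi\in\Xi$ set $\psi(t)=h(\tilde w+t\xi)$. By (6), (8) and the two-constants theorem, $\max_I|\psi|\ge C^{-n}$. Cauchy's estimate gives $|\psi'|\le C^n$ on $I$. So $|\psi|$ exceeds half of its maximum on a subinterval of length at least $C^{-n}$, and $\int_I\psi^2\ge C^{-n}$.

Šidák's inequality and Gaussian concentration give

$$\operatorname{vol}(\Xi)\ge\mathbf P(g\in\Xi)\ge0.68^n-e^{-2n}\ge2^{-n}.$$

For $t\in I$ and $\xi\in\Xi$, the point $v=\tilde w+t\xi$ has norm at most $3\sqrt n$. Changing variables and using $d\le n$,

$$C^{-n}\le\int_I\int_\Xi h(\tilde w+t\xi)^2\,d\xi\,dt\le4^n\int_{\|v\|\le3\sqrt n}h(v)^2\,dv\le4^n(2\pi)^{n/2}e^{9n/2}\,\mathbf E[h(g)^2].\qquad\blacksquare$$

## B GD without a Condition Number (Proof of Lemma 2)

Put $\kappa=\theta/(8\sqrt n)$, $z_t=z(W_t)$ and $v_t=\eta Hz_t$. Then $W_{t+1}=W_t-\nabla z(W_t)^\top v_t$. Define $\xi_t$ by

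$$z_{t+1}=z_t-v_t+\xi_t.$$

The set $\Omega$ is convex. If $W_t,W_{t+1}\in\Omega$, integrating $\nabla z$ between them gives $\|\xi_t\|\le(2\kappa+\kappa^2)\|v_t\|\le3\kappa\|v_t\|$.

Let $|\cdot|_1$ be the $\ell_1$ norm in an orthonormal eigenbasis of $H$. Since $0\prec\eta H\preceq I$, we have $|z_t-v_t|_1=|z_t|_1-|v_t|_1$. Hence, whenever $W_t,W_{t+1}\in\Omega$,

$$|z_{t+1}|_1\le|z_t|_1-(1-3\kappa\sqrt n)|v_t|_1\le|z_t|_1-\tfrac12|v_t|_1. \tag{9}$$

**The iterates stay in $\Omega$.** Suppose $W_0,\dots,W_t\in\Omega$. Summing (9) over $s<t$ and using $|v_t|_1\le|z_t|_1$,

$$\sum_{s\le t}\|v_s\|\le2|z_0|_1\le2\sqrt n\,\|z_0\|. \tag{10}$$

Let $A_j=I-(I-\eta H)^j$, so that $\|A_j\|\le1$. Unrolling the recursion for $z_s$ gives

$$\sum_{s\le t}v_s=A_{t+1}z_0+\sum_{s<t}A_{t-s}\xi_s.$$

Each step of GD differs from $-U^\top v_s$ by at most $\kappa\|v_s\|$. Consequently,

$$\|W_{t+1}-W_0+U^\top A_{t+1}z_0\|\le4\kappa\sum_{s\le t}\|v_s\|\le\theta\|z_0\|. \tag{11}$$

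So $W_{t+1}\in\Omega$, which completes the induction.

By (10), the iterates converge and $v_t\to0$. Since $H$ is invertible, $z(W_\infty)=0$. As $A_t\to I$, inequality (11) gives the bound on $W_\infty$.

**The rate.** From $\eta H\preceq I$ we get

$$2\eta\big(\mathcal L_S(W_{t+1})-\mathcal L_S(W_t)\big)\le\|\xi_t\|^2-\|v_t\|^2\le0,\qquad\|z_t-v_t\|^2\le\|z_t\|^2-2\eta\mathcal L_S(W_t).$$

Set $a_t=\big(\|z_t\|^2+2\eta\sum_{s<t}\mathcal L_S(W_s)\big)^{1/2}$. The second inequality and the triangle inequality give $a_{t+1}\le a_t+\|\xi_t\|$. Hence $a_T\le(1+\theta)\|z_0\|$ by (10). The first inequality gives $2\eta T\mathcal L_S(W_T)\le a_T^2$. $\blacksquare$

## C Exponential Width Suffices (Proof of Theorem 1)

For $c\in\mathbb R^n$ let $G_c(w)=\sum_ic_i\phi'(\langle w,x_i\rangle)x_i$. Then $J(W)^\top c=(u_kG_c(w_k))_{k\le m}$ and $c^\top Kc=\mathbf E\|G_c(g)\|^2$. Applying Lemma 1 to each coordinate of $G_c$ and summing,

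$$\|G_c(w)\|^2+\|\nabla G_c(w)\|^2\le\Lambda(\|\Pi w\|)\,c^\top Kc. \tag{12}$$

We have $(1+s/n)^{8n}\le32^{8n}e^{s/4}$ for $s\ge0$, and $\mathbf E\,e^{\|\Pi g\|^2/4}\le2^{n/2}$. Also $1+(a+b)^2/n\le2(1+a^2/n)(1+b^2/n)$. Together these give

$$\mathbf E\big[\Lambda(\|\Pi g\|+b)^2\big]\le C^n(1+b^2/n)^{8n}\qquad(b\ge0). \tag{13}$$

**Relative concentration.** Define symmetric matrices $K_k$ by $c^\top K_kc=\|G_c(w_{0,k})\|^2$. They are independent, have mean $K$, and average to $J_0J_0^\top$. By (12), $K_k\preceq\Lambda(\|\Pi w_{0,k}\|)K$.

By (13), the matrices $(K^\dagger)^{1/2}K_k(K^\dagger)^{1/2}$ therefore have expected squared Frobenius norm at most $nC^n$. Chebyshev's inequality and (4) show that, with probability at least $1-\delta/2$,

$$J_0J_0^\top\succeq K/2. \tag{14}$$

**Relative change of the Jacobian.** Let $\Lambda_*=\max_k\Lambda(\|\Pi w_{0,k}\|+4R)$. By (13) and Markov's inequality, $\Lambda_*^2\le mC^n(1+R^2/n)^{8n}/\delta$ with probability at least $1-\delta/2$. We work on this event and (14), neither of which involves the labels.

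Put $\theta=\varepsilon^2/36$ and $\kappa=\theta/(8\sqrt n)$. For $\|W-W_0\|\le4R$ and every $c$, inequalities (12) and (14) give

$$\|(J(W)-J_0)^\top c\|^2\le\frac{16R^2\Lambda_*}{m}\,c^\top Kc\le\frac{32R^2\Lambda_*}m\|J_0^\top c\|^2\le\kappa^2\|J_0^\top c\|^2. \tag{15}$$

The last step uses (4) and $R^4\le n^2(1+R^2/n)^2$.

**Whitening.** If $J_0^\top c=0$, then $G_c\equiv0$ by (14) and (12), so $\langle c,F(W)\rangle=\langle c,F(0)\rangle=0$ for all $W$. Thus $F$ takes values in $\operatorname{range}J_0$. The vector $y$ lies there too, because $D$ or $D_{\rm lin}$ is finite.

The case $J_0=0$ is trivial. Otherwise write $J_0=VU$, where $V$ has full column rank and $UU^\top=I$, and set

$$z(W)=V^\dagger(F(W)-y),\qquad H=V^\top V/n.$$

Then $\mathcal L_S=\frac12\langle z,Hz\rangle$ and $\|z_0\|=D_{\rm lin}$. The rows of $J_0$ have norm at most $1$, so $0\prec H\preceq I$. Taking $c=(V^\dagger)^\top a$ in (15) shows that $\|\nabla z(W)-U\|\le\kappa$ whenever $\|W-W_0\|\le4R$.

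**Conclusion.** If $D\le4R$, integrating $\nabla z$ from $W_0$ to $\hat W$ gives

$$\|z_0+U(\hat W-W_0)\|\le\kappa D,\qquad\text{and hence}\qquad D_{\rm lin}\le(1+\kappa)D. \tag{16}$$

So $\min(D,D_{\rm lin})\le R$ implies $D_{\rm lin}\le2R$. The set $\Omega$ then lies within $4R$ of $W_0$, and Lemma 2 applies. It gives

$$D\le\sup_T\|W_T-W_0\|\le(1+\theta)D_{\rm lin}\le4R,$$

so (16) holds. These inequalities and the rate in Lemma 2 yield the claims on $\|W_T-W_0\|$, $\mathcal L_S(W_T)$ and $|D-D_{\rm lin}|$.

Finally, expanding the square and using (16),

$$\|\hat W-W_0+U^\top z_0\|^2\le D^2-D_{\rm lin}^2+2\kappa DD_{\rm lin}\le3\theta D^2.$$

With Lemma 2, this gives $\|W_\infty-\hat W\|\le(\sqrt{3\theta}+2\theta)D\le\varepsilon D$. $\blacksquare$

## D Exponential Width Is Necessary (Proof of Theorem 2)

Throughout, $n$ is sufficiently large, and $o(1)$ terms are uniform over the permitted $N$ and $m$. We use $n\le N$ without comment.

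### D.1 The distribution and the teacher

Write a neuron as $w=(a,\bar w)\in\mathbb R\times\mathbb R^{n^3}$, and an initial neuron as $w_{0,k}=(g_k,\bar g_k)$. Set

$$r=\sqrt{2\ln m}\le\sqrt n,\quad\alpha=\frac{\pi}{2(r+1/4)},\quad\beta=\frac{N^{52}}{\sqrt m}\le N^{-8},\quad\mu=n^{-8},\quad\lambda=N^{74/n}.$$

Define the curve

$$x(s)=(\alpha s,\ \beta s,\beta s^3,\dots,\beta s^{2n-1},0,\dots,0).$$

The distribution $P_X$ is an equal mixture of two parts:

- $x(\tau\sigma)$, with $\sigma$ uniform on $(0,1)$ and $\tau>0$ chosen at the end;
- $(0,\mu\omega)$, with $\omega$ uniform on the unit sphere of $\mathbb R^{n^3}$.

Order the sample as $x(\tau\sigma_1),\dots,x(\tau\sigma_p),(0,\mu\omega_1),\dots,(0,\mu\omega_{n-p})$. The $\sigma_i$ are almost surely distinct. Let $Z$ be the $n\times n^3$ matrix with rows $e_1,\dots,e_p,\omega_1,\dots,\omega_{n-p}$.

**Lemma 3.** *The following hold together with probability $1-o(1)$.*

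1. *$r-\frac14\le\max_k|g_k|\le r$, and $\max_k\|\bar g_k\|\le2n^{3/2}$.*
2. *$\sum_k(|g_k|/r)^n\le n$, and at most $m/n^2$ indices have $|g_k|>r/4$.*
3. *$|2p-1-n|\le n/74$, and $\|ZZ^\top-I\|\le\frac14$.*
4. *$\sup_{\|\omega\|=1}|f_{W_0}(0,\mu\omega)|\le1$.*

*Proof.* For item 1, note that $r\to\infty$. Gaussian tail bounds give $m\mathbf P(|g_1|>r)\le1/r$ and $m\mathbf P(|g_1|\ge r-\frac14)\ge e^{r/4}/(Cr)\to\infty$. The bound on $\bar g_k$ fails with probability at most $me^{-n^3/2}$.

For item 2, the function $t^ne^{-t^2/2}$ increases on $[0,r]$, because $r\le\sqrt n$. This is the essential use of $m\le e^{n/2}$. It gives

$$m\,\mathbf E\big[(|g_1|/r)^n\mathbf 1_{|g_1|\le r}\big]\le\frac{2mr\,e^{-r^2/2}}{\sqrt{2\pi}}\le\sqrt n.$$

Also $\mathbf P(|g_1|>r/4)\le m^{-1/16}\le n^{-7}$. Markov's inequality and item 1 give both claims.

Item 3 follows from binomial concentration and $\mathbf E\|ZZ^\top-I\|_F^2\le1/n$.

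For item 4, the $\bar g_k$ are symmetric and tanh is odd, so we may insert independent Rademacher signs into the sum. The contraction principle then bounds the expected supremum by $2\mu n^{3/2}$. $\blacksquare$

When item 1 holds, let $k^\star$ maximise $|g_k|$. Obtain $W^\star$ by replacing $g_{k^\star}$ with

$$a^\star=\operatorname{sign}(g_{k^\star})\,\lambda\,(r+\tfrac14).$$

Since $\ln\lambda\le0.37/\sqrt n$, the change is at most $\frac12+(\lambda-1)(r+\frac14)\le1$. When item 1 fails, set $W^\star=W_0$. From now on, fix an outcome in the event of Lemma 3.

### D.2 The problem in Taylor coordinates

Let $\ell_w(s)=\langle w,x(s)\rangle$, viewed as a polynomial in complex $s$. Define $\Phi:\mathbb R^d\to\mathbb R^n$ by

$$\Phi_j(w)=\text{coefficient of }s^{2j-1}\text{ in }\tanh\ell_w(s)\quad(j\le p),\qquad\Phi_{p+i}(w)=\frac\beta\mu\tanh(\mu\langle\bar w,\omega_i\rangle).$$

Put

$$\mathcal F(W)=\sum_ku_k\Phi(w_k),\qquad\mathcal J=\nabla\mathcal F(W_0),\qquad b=\mathcal F(W^\star)-\mathcal F(W_0).$$

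By (5), $\tanh(\pi\zeta/2)=\sum_j\gamma_j\zeta^{2j-1}$ with $4/\pi\le|\gamma_j|\le\pi/2$. For $|\zeta|\le\pi/2-t$ we also have $|\tanh\zeta|\le\tan|\zeta|$ and $|\tanh^{(l)}\zeta|\le Ct^{-l-1}$ for $l=0,1,2$.

Call $w$ *safe* if $|a|\le r+\frac18$ and $\|\bar w\|\le3n^{3/2}$. This is a convex set. Since $\alpha\ge1/\sqrt n$, every safe $w$ and every $|s|\le1$ satisfy

$$|\ell_w(s)-\alpha as|\le3n^2\beta,\qquad|\ell_w(s)|\le\frac\pi2-\frac1{10\sqrt n}. \tag{17}$$

Moreover, $\|x(s)\|\le1$ on this disc. Parseval's identity on the unit circle bounds the first $p$ coordinates of $\Phi$, and their first and second derivatives, in norm by $C\sqrt n$, $Cn$ and $Cn^{3/2}$ respectively. The remaining coordinates contribute $o(1)$. Thus, on the safe set,

$$\|\Phi\|\le n^2,\qquad\|\nabla\Phi\|\le n^2,\qquad\nabla\Phi\text{ is }n^2\text{-Lipschitz}. \tag{18}$$

For a displacement $\Delta\in\mathbb R^{dm}$, let $\mathcal A\Delta=\sum_ku_k\bar\Delta_k$. This linear map has norm at most $1$. Finally, set $Y=\lambda^{2p-1}N^{-52}$, so that $N^{21}\le Y\le N^{23}$ by item 3.

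**Lemma 4.** *The following estimates hold.*

- *(a) $\|\mathcal J^\top c\|\ge\|\mathcal A\mathcal J^\top c\|\ge\beta\|c\|/2$ for all $c\in\mathbb R^n$.*
- *(b) $\|\mathcal J^\top e_p\|\le n^4\beta$.*
- *(c) $|b_p|\ge Y\beta$ and $\|b\|\le2\sqrt n\,Y\beta$.*

*Proof of (a).* Write the derivative of $\Phi$ with respect to $\bar w$ at $w_{0,k}$ as $\beta Z_k$. The first $p$ rows of $Z_k$ send $v$ to the first $p$ odd coefficients of

$$\big(1-\tanh^2\ell_{w_{0,k}}(s)\big)\sum_{j\le n}v_js^{2j-1}.$$

The other rows are $\phi'(\mu\langle\bar g_k,\omega_i\rangle)\,\omega_i$. By Parseval's identity,

$$\|Z_k-Z\|\le\max_{|s|=1}|\tanh\ell_{w_{0,k}}(s)|^2+4\mu^2n^{7/2}.$$

If $|g_k|\le r/4$, this is at most $\tan^2(\pi/8)+o(1)\le\frac15$. Otherwise it is at most $Cn$, by (17). By item 2, the average $\bar Z$ of the $Z_k$ satisfies $\|\bar Z-Z\|\le\frac14$. Item 3 then gives $\|\bar Z^\top c\|\ge\|c\|/2$. The claim follows from $\mathcal A\mathcal J^\top c=\beta\bar Z^\top c$.

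*Proof of (b).* We have $\|\mathcal J^\top e_p\|^2=\frac1m\sum_k\|\nabla\Phi_p(w_{0,k})\|^2$. The $\bar w$-part of each gradient has norm at most $Cn\beta$.

The $a$-part is the coefficient of $s^{2p-2}$ in $\alpha\phi'(\ell_{w_{0,k}}(s))$. By (17) and Cauchy's estimate, replacing $\ell_{w_{0,k}}(s)$ by $\alpha g_ks$ changes it by at most $Cn^{7/2}\beta$. After this replacement its modulus is

$$\frac{(2p-1)|\gamma_p|}{r+1/4}\Big(\frac{|g_k|}{r+1/4}\Big)^{2p-2}\le4n\,(|g_k|/r)^{n/2}.$$

By item 2, the mean square of the right side is at most $16n^3/m\le16n^3\beta^2$. Adding the three contributions proves (b).

*Proof of (c).* Let $w^\star$ be the changed neuron. It is not safe, but the first bound in (17) still applies to it.

On the disc $|s|\le(1-1/n)/\lambda$, both $\ell_{w^\star}(s)$ and $\alpha a^\star s=\pm\pi\lambda s/2$ have modulus at most $\pi/2-1/n$. Their hyperbolic tangents therefore differ by at most $Cn^4\beta=o(1)$. Cauchy's estimate and the bounds on $\gamma_j$ give

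$$1.2\,\lambda^{2j-1}\le|\Phi_j(w^\star)|\le1.6\,\lambda^{2j-1}\qquad(j\le p).$$

Now $b=u_{k^\star}(\Phi(w^\star)-\Phi(w_{0,k^\star}))$, and its last $n-p$ entries vanish. The claim follows because $\|\Phi(w_{0,k^\star})\|\le n^2=o(\lambda^{2p-1})$ and $\lambda^{2p-1}/\sqrt m=Y\beta$. $\blacksquare$

Let $\Delta=\mathcal J^\top c$, with $c=(\mathcal J\mathcal J^\top)^{-1}b$, be the minimum-norm solution of $\mathcal J\Delta=b$. It satisfies $b_p=\langle\mathcal J^\top e_p,\Delta\rangle$ and $\|\Delta\|^2=\langle c,b\rangle$. Lemma 4 therefore gives

$$\frac Y{n^4}\le\|\Delta\|\le4\sqrt n\,Y,\qquad\|\mathcal A\Delta\|\ge\frac{\beta\|\Delta\|^2}{2\|b\|}\ge\frac{Y}{4n^{17/2}}. \tag{19}$$

### D.3 GD converges near $W_0+\Delta$

We now let $\tau\to0$ with everything else fixed. Let $V_\tau$ be block diagonal, with the invertible Vandermonde block $((\tau\sigma_i)^{2j-1})_{i,j\le p}$ and the block $(\mu/\beta)I_{n-p}$.

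Uniformly over $W$ in bounded sets,

$$f_W(x(s))=\sum_{j\le p}\mathcal F_j(W)s^{2j-1}+O(s^{2p+1}),$$

and the same holds after differentiating in $W$. The inverse of the Vandermonde block has norm $O(\tau^{1-2p})$. Hence $V_\tau^{-1}F\to\mathcal F$ in $C^1$ on bounded sets.

Put $\Gamma=(\mathcal J\mathcal J^\top)^{1/2}$, so that $\|\Gamma^{-1}\|\le2/\beta$. We apply Lemma 2 with

$$z(W)=\Gamma^{-1}V_\tau^{-1}\big(F(W)-F(W^\star)\big),\quad H=\tfrac1n\Gamma V_\tau^\top V_\tau\Gamma,\quad U=\Gamma^{-1}\mathcal J,\quad\theta=N^{-25}.$$

Clearly $\mathcal L_S=\frac12\langle z,Hz\rangle$, $H\succ0$ and $UU^\top=I$. The other hypotheses hold for all small $\tau$, as follows.

**Step size.** We have $\|H\|=\|V_\tau\mathcal J\|^2/n$. The first $p$ rows of $V_\tau\mathcal J$ tend to zero, and the others have norm at most $\mu$. So $\eta H\preceq I$.

**Safety.** Since $-U^\top z_0\to\Delta$, inequality (19) gives $\|z_0\|\le N^{24}/2$. By (18), each neuron's block of $U$ has norm at most $2n^2/(\beta\sqrt m)\le2N^{-50}$. Within $\Omega$, each neuron therefore moves by at most $N^{-26}+N^{-1}\le\frac18$, and it remains safe.

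**Jacobian.** For $W\in\Omega$ we have $\|W-W_0\|\le N^{24}$. By (18),

$$\|\Gamma^{-1}\nabla\mathcal F(W)-U\|\le\frac{2n^2}{\beta\sqrt m}\|W-W_0\|\le2N^{-26}.$$

By $C^1$ convergence, $\|\nabla z-U\|\le3N^{-26}\le\theta/(8\sqrt n)$ on $\Omega$.

Thus GD converges to an interpolant $W_\infty$ whose neurons are all safe, and

$$\|W_\infty-W_0-\Delta\|\le1. \tag{20}$$

### D.4 The error on fresh inputs

Let $v=\mathcal A(W_\infty-W_0)$. By (19) and (20),

$$N\le\|W_\infty-W_0\|\le5\sqrt n\,Y,\qquad\|v\|\ge Y/n^9.$$

At $x=(0,\mu\omega)$ the teacher agrees with $f_{W_0}$. Safe neurons have pre-activations of size at most $3\mu n^{3/2}$ there, and $|\phi'(t)-1|\le t^2$. The mean value theorem gives

$$|f_{W_\infty}(x)-f^\star(x)-\mu\langle v,\omega\rangle|\le9\mu^3n^3\|W_\infty-W_0\|\le45\,\mu Yn^{-25/2}.$$

A coordinate of $\omega$ has density at most $n^{3/2}$. So $|\langle v,\omega\rangle|\ge\|v\|/n^2$, except on a set of $\omega$ of probability at most $2/\sqrt n$. Outside that set,

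$$|f_{W_\infty}(x)-f^\star(x)|\ge\tfrac12\mu Yn^{-11}=\tfrac12Yn^{-19}\ge N.$$

Such inputs have $P_X$-mass at least $\frac12(1-2/\sqrt n)\ge\frac13$. The bound $|f^\star|\le1$ holds on the sphere by item 4, and on the curve for small $\tau$ by continuity.

**Choosing $\tau$.** The variables $(W_0,p,(\sigma_i),(\omega_i))$ do not depend on $\tau$. For almost every outcome in the event of Lemma 3, all conclusions hold for all sufficiently small $\tau$. Take $n_0(\delta)$ so that this event has probability at least $1-\delta/2$. Fatou's lemma then supplies one deterministic $\tau>0$ for which the conclusions hold with probability at least $1-\delta$. $\blacksquare$

## E Additional Proofs

**Proof of Corollary 1.** The function $w\mapsto\sum_ic_i\phi(\langle w,x_i\rangle)$ is odd and has gradient $G_c$. Independence of the neurons and the Gaussian Poincaré inequality give $\mathbf E[F(W_0)F(W_0)^\top]\preceq K$.

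So $F(W_0)\in\operatorname{range}K$ almost surely, and $F(W_0)^\top K^\dagger F(W_0)\le n/\delta$ with probability at least $1-\delta$. Combined with (14), this yields

$$D_{\rm lin}^2\le2\,(y-F(W_0))^\top K^\dagger(y-F(W_0))\le4(B^2+n/\delta).$$

Apply Theorem 1, whose event includes (14), with $R^2=4(B^2+n/\delta)$ and $\varepsilon=\frac12$. Then $D\le2D_{\rm lin}$, and the claim follows. $\blacksquare$

**Proof of Corollary 2.** We use the following consequence of Srebro, Sridharan and Tewari (2010, Theorem 1). Let $\mathcal H$ be a class of functions bounded by $M$, with worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$\int h^2\,dP_X\le\frac2n\sum_ih(x_i)^2+C\Big(\mathfrak R_n^2\ln^3n+\frac{M^2\ln(1/\delta)}n\Big).$$

Condition on $W_0$ and take $\mathcal H=\{f_W-f_{W^\star}:\|W-W^\star\|\le3R\}$. We have $\|\nabla_Wf_W\|\le1$ and $\|\nabla_W^2f_W\|\le1/\sqrt m$. So we may take $M=3R$, and linearising at $W^\star$ gives

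$$\mathfrak R_n\le\frac{3R}{\sqrt n}+\frac{9R^2}{2\sqrt m}\le\frac{8R}{\sqrt n}.$$

Next, condition on the inputs and apply Theorem 1 with $\varepsilon=\frac12$, noting that $D\le R$. It places $f_{W_T}-f_{W^\star}$ in $\mathcal H$ and gives $\mathcal L_S(W_T)\le R^2/(\eta T)$ for all $T\le\infty$. A union bound completes the proof. $\blacksquare$

**Proof of Proposition 1.** Let the teacher have $w_1^\star=(1,0)$ and all other neurons zero. By symmetry, assume $u_1>0$. Let $P_X$ give mass $1/n$ to $(0,1)$ and split the rest equally between $(1,0)$ and $(\frac12,\tau)$. With probability at least $\frac14$, the sample contains both of the last two points and not the first.

Since $\phi'$ is even, the iterates have the form $w_{t,k}=u_kv_t$. Here $v_t$ is GD, started from zero, for the predictor $\sqrt m\tanh(\langle v,x\rangle/\sqrt m)$.

This empirical risk is $3$-smooth. Its initial value is at most $1/(2m)$, and its lower limit at infinity is at least $(m-1)^2/(2nm)$, so the initial sublevel set is compact. The two inputs are linearly independent and $\phi'>0$, so the only critical point is the unique interpolant. Hence GD converges to it.

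The second coordinate of this interpolant is

$$\frac{\sqrt m}\tau\Big(\operatorname{artanh}\frac{\tanh(1/2)}m-\frac12\operatorname{artanh}\frac{\tanh1}m\Big)\ge\frac{0.07}{\tau\sqrt m}.$$

For small $\tau$, the prediction at $(0,1)$ thus exceeds $\sqrt{m/2}$, while the label there is zero. Therefore $\mathcal L(W_\infty)\ge m/(4n)$. $\blacksquare$
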